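# A Short Correctness Proof of Joseph's Consistency Algorithm for Topological Sorting-Based Maximal Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph gave an algorithm listing the edges of a graph that lie in at least one maximal spanning tree. It applies when the strict preferences between edges have no circuit and the preferences between trees satisfy his TOSORT-VSMAX condition. We give a short, self-contained proof of its correctness under the same hypotheses. One inclusion follows by moving a set of edges to the front of a list, and the other by deleting an edge from a tree.

## 1 INTRODUCTION

Let $G=(V,E)$ be a finite undirected graph with $V\neq\emptyset$. A **spanning tree** is a set $x\subseteq E$ such that $(V,x)$ is connected and has no cycle. Given preferences between spanning trees, a tree is **maximal** when no other tree is strictly preferred to it. Joseph [1] introduced the following problem.

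GLOBAL PREFERENTIAL CONSISTENCY: Find the union of the maximal spanning trees of $G$, or answer 'no' if there are no such trees.

His main result [1, Theorem 3] is that a certain algorithm solves this problem for the TOSORT-VSMAX preferences, which arise from the topological sortings of an acyclic relation on $E$. His proof is the only one we know of. For one inclusion, it steers a topological sort step by step with a lemma on maximal sets, converts the resulting order into utilities, and calls a maximum spanning tree algorithm. For the other, it follows a run of Kruskal's algorithm [3] and builds a cycle by splicing together replacement paths for rejected edges.

Several neighbouring questions have been studied. Perny and Spanjaard [5] search for preferred spanning trees under general preference relations. For interval weights, the edges that can be optimal are characterized by Yaman, Karaşan and Pınar [8]; see [2, 4] for related results on matroids. Closest to Joseph's setting, Zaffalon and Hutter [9, § 3.1] use exchange arguments to characterize the edges selected under *every* linear extension of a partial order. For a single total order, it is classical that the greedy algorithm selects an element exactly when the earlier elements do not span it (see [6, Proposition 3.4] for a recent account).

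We assume none of these results, and no lemma of [1]. The idea of listing an edge as early as possible is Joseph's, and parallels the most favourable scenario of [8]. The scan in Lemma 1 is Kruskal's, and the cut obtained by deleting a tree edge is a standard tool [7, Chapter 6]. Our contribution is the shorter argument assembled from these ingredients.

We recall the vocabulary of preferences (§ 2) and Joseph's model (§ 3). We then state the algorithm and prove the theorem (§ 4), and end with a review of what the proof uses (§ 5).

## 2 PREREQUISITES ON PREFERENCES

A **preference relation** $\succcurlyeq$ on a finite set $S$ is a reflexive binary relation. We write:

- $s\succ t$ (**strict preference**) if $s\succcurlyeq t$ holds and $t\succcurlyeq s$ does not;
- $s\simeq t$ (**indifference**) if both hold;
- $s\parallel t$ (**incomparability**) if neither holds.

For $B\subseteq S$, the **maximal set** $M(B,\succcurlyeq)$ consists of the $s\in B$ for which no $t\in B$ satisfies $t\succ s$.

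The relation is **P-acyclic** if $\succ$ has no circuit. A **linear extension** is a listing of $S$ in which $s$ comes before $t$ whenever $s\succ t$. For a P-acyclic relation every non-empty subset has a maximal element, so repeatedly removing one produces a linear extension.

## 3 THE TOSORT-VSMAX CONDITION

Fix a P-acyclic preference relation $\succcurlyeq_E$ on $E$. It need not be transitive.

**Definition 1.** A spanning tree $x$ is **greedy for** a linear extension of $\succcurlyeq_E$ if:

> **(K)** for each $f\in E\setminus x$, all edges of the path of $x$ between the ends of $f$ are listed before $f$.

It is **greedy** if it is greedy for some linear extension.

In [1, § 4.1], $x\succcurlyeq_K y$ means that there is a linear extension in which each $f\in E\setminus x$, together with the edges of $x$ listed before it, contains a cycle. This condition does not involve $y$. When $x$ is a spanning tree, the cycle can only consist of $f$ and the path of $x$ between its ends. Hence, for spanning trees $x$ and $y$,

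$$x\succcurlyeq_K y \iff x \text{ is greedy}. \tag{1}$$

**Definition 2** ([1]). A preference relation $\succcurlyeq$ on the subsets of $E$ is **TOSORT-VSMAX** for $(G,\succcurlyeq_E)$ if all distinct spanning trees $x,y$ satisfy

$$x\succ_K y\ \Rightarrow\ x\succ y, \qquad\qquad x\simeq_K y\ \Rightarrow\ (x\simeq y \text{ or } x\parallel y).$$

## 4 GLOBAL PREFERENTIAL CONSISTENCY

Figure 1 restates the algorithm GPCORDINALSTMAX1 of [1].

> **Input:** a graph $G=(V,E)$ and a P-acyclic preference relation $\succcurlyeq_E$ on $E$.
>
> 1. If $G$ is disconnected, return 'no'.
> 2. Set $A\leftarrow\emptyset$, $B\leftarrow E$, and $C(e)\leftarrow\emptyset$ for all $e\in E$.
> 3. While $B\neq\emptyset$:
>    - (a) pick any $e\in M(B,\succcurlyeq_E)$ and delete it from $B$;
>    - (b) set $C(e)\leftarrow\bigcup_{f\succ_E e}\big(C(f)\cup\{f\}\big)$;
>    - (c) if $(V,C(e)\cup\{e\})$ has fewer components than $(V,C(e))$, add $e$ to $A$.
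> 4. Return $A$.

**Figure 1.** Joseph's algorithm.

**Example 1.** Let $G$ be a triangle with edges $a,b,c$, where $a\succ_E b\succ_E c$ and $a\parallel_E c$. Then $C(a)=\emptyset$, $C(b)=\{a\}$ and $C(c)=\{a,b\}$. The output is $\{a,b\}$, which is the only greedy tree.

**Theorem 1** ([1, Theorem 3]). *Let $\succcurlyeq_E$ be a P-acyclic preference relation on the edges of $G$, and let $\succcurlyeq$ be any TOSORT-VSMAX relation for $(G,\succcurlyeq_E)$. If $G$ has spanning trees that are maximal for $\succcurlyeq$, the algorithm returns their union, whatever choices are made in step 3(a). If it has none, the algorithm returns 'no'.*

Both inclusions will be read directly from (K). The following lemma lets us work with greedy trees in place of maximal ones. It plays the role of [1, Properties 1].

**Lemma 1.** *Under the hypotheses of Theorem 1, suppose that $G$ is connected. Then every linear extension has a greedy tree, and the maximal trees are exactly the greedy trees.*

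**Proof:** Scan the list, keeping an edge unless its ends are already joined by kept edges. The kept edges contain no cycle and join the ends of every edge of $G$. So they form a spanning tree, which satisfies (K) by construction.

Let $x$ be a greedy tree and $y$ another spanning tree. By (1) and Definition 2, $x\succ y$ if $y$ is not greedy, and neither tree is strictly preferred to the other if $y$ is greedy. Thus every greedy tree is maximal and, since a greedy tree exists, no other tree is maximal. ❑

**Proof (Theorem 1):** A disconnected graph has no spanning tree, and the algorithm answers 'no'. Assume that $G$ is connected. By Lemma 1, maximal trees exist, and we must show that the output $A$ is the union of the greedy trees.

Step 3(a) treats each edge once, after all the edges strictly preferred to it. By induction along this order, step 3(b) gives

$$C(e)=\{f\in E:\ \text{there is a chain } f\succ_E\cdots\succ_E e \text{ of one or more steps}\}.$$

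By step 3(c), $e\in A$ if and only if no path in $C(e)$ joins the ends of $e$.

*Direct inclusion.* Let $e\in A$. Take any linear extension and move the edges of $C(e)\cup\{e\}$ to the front, keeping their relative order. The result is still a linear extension, because no edge outside this set is strictly preferred to an edge inside it. Let $x$ be a greedy tree for the new list. Only edges of $C(e)$ precede $e$, so if $e\notin x$, then (K) gives a path in $C(e)$ joining the ends of $e$. As $e\in A$, we conclude that $e\in x$.

*Converse inclusion.* Let $x$ be greedy for some linear extension, and let $e\in x$. Deleting $e$ splits $(V,x)$ into two components, each containing one end of $e$. Any other edge $f$ between these components lies outside $x$, and the path of $x$ between its ends uses $e$. By (K), such an $f$ is listed after $e$. But the edges of $C(e)$ are listed before $e$, so none of them runs between the two components. Hence no path in $C(e)$ joins the ends of $e$, and $e\in A$. ❑

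*Remark 1.* Theorem 1 concerns correctness. The algorithm is unchanged, and its running time is the subject of a separate statement [1, Property 2], which we neither use nor reprove.

## 5 CONCLUSION AND PERSPECTIVES

Joseph's theorem rests on one reordering and one cut. The reordering replaces Lemma 2 of [1], the step-by-step control of the topological sort, and the passage through utilities and maximum spanning trees. The cut replaces the analysis of Kruskal's iterations and the splicing of paths. The proof needs no weights and no exchange of edges. It also does not need the optimality of Kruskal's tree, or a preliminary lemma describing which edges that tree contains.

The argument uses the relation $\succcurlyeq_E$ only through two facts: every linear extension lists $C(e)$ before $e$, and some linear extension lists nothing else before $e$. The same test therefore decides whether $e$ lies in a greedy tree for any family of listings, and any set $C(e)$, with these two properties. It would be interesting to know which other compact representations of preferences produce such families.
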